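# Streaming Min-Max Hypergraph Partitioning from a Single Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming min-max hypergraph partitioning, each arriving item carries a set of topics and must be placed at once on one of $k$ components. The cost is the largest number of distinct topics on a component. The existing guarantee for this problem assumes hidden clusters, and rests on recovering them. We ask what streaming costs when the items are independent but there may be no clusters to recover.

We show that the optimal competitive ratio is $(1+o(1))\ln k/\ln\ln k$. One sample of the stream suffices to attain it, for any number of items and topics. Full knowledge of the distribution does not improve it, even for identically distributed items with two topics each. With $o(\log k)$ samples, the same factor is attained by an efficient reduction to any offline partitioner. The upper bounds extend to every monotone submodular cost.

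## 1 Introduction

A server that receives a request must hold all the data the request refers to. Requests that share data are cheaper to keep together, but a system usually has to place each one before seeing the next. Alistarh, Iglesias and Vojnovic [1] formalized this task as streaming min-max hypergraph partitioning. They analyzed a greedy rule on a random input whose topics form hidden clusters, and bounded its load by arguing that it recovers those clusters. On real data, they found its load to be up to five times that of the offline partitioner PARSA [16].

Such a gap has two possible sources. A streaming algorithm must learn the distribution of the items, and it must commit before seeing which items are drawn. Learning well-separated clusters essentially settles the placement, so the analysis in [1] concerns the first source. In general, an offline algorithm can also exploit overlaps that occur by chance in the realized stream. We determine how large this second advantage can be, and how much data is needed to remove the first.

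**Problem Definition.** Items are drawn independently from arbitrary, possibly different, distributions over sets of topics. The algorithm is given either the distributions or some independent *sample streams* drawn from them, such as the logs of earlier days. We compare its expected cost with the expected cost of the best partition in hindsight. Placing everything on one component gives ratio $k$. To our knowledge, no ratio $o(k)$ independent of the input size was known.

**Contribution.** We find the optimal ratio, including its leading constant.

- One sample stream suffices for ratio $(1+o(1))\ln k/\ln\ln k$. This result places no limit on preprocessing time.
- No algorithm has ratio below $(1-o(1))\ln k/\ln\ln k$, even for i.i.d. pairs of topics from a known distribution.
- Any offline $\alpha$-approximation yields an efficient streaming algorithm. Its ratio is $O(\alpha\log k)$ with one sample stream, and $(1+o(1))\alpha\ln k/\ln\ln k$ with $o(\log k)$ sample streams.

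Like the rule of [1], our algorithm looks for the largest intersection with the arriving item. It measures intersections against fixed *templates* computed from the samples. The main task is to show that such templates nearly contain the items of a fresh stream, at a loss that depends on $k$ alone.

## 2 Problem Definition and Basic Results

**Input.** Let $M$ be a set of $m$ topics, and let $k\ge2$. A stream $R=(R_1,\dots,R_n)$ consists of independent items $R_t\subseteq M$, where $R_t$ has distribution $\mu_t$. A sample stream is an independent copy of $R$. The hidden co-clustering model of [1] is a special case, for all values of its parameters.

**The Problem.** Each item is assigned irrevocably on arrival. A component whose items have union $S$ has load $f(S)=|S|$, and the cost of an assignment is its maximum load. Our upper bounds use only that $f$ is monotone and submodular, with $f(\emptyset)=0$.

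A *plan* is a tuple $P=(P_1,\dots,P_k)$ of topic sets, called *templates*. We put $\operatorname{cost}(P)=\max_j f(P_j)$. A plan *covers* a stream if every item lies inside some template. The offline optimum $\mathrm{OPT}$ is the least cost of a covering plan.

An algorithm has ratio $\rho$ if its expected cost is at most $\rho\,\mathbb E\,\mathrm{OPT}$ for all $\mu_1,\dots,\mu_n$. Let $\rho_h(k)$ be the supremum, over $n$ and $M$, of the best ratio of an algorithm given $n$, $M$, $k$ and $h$ sample streams. Define $\rho_\infty(k)$ likewise for algorithms given the distributions. Then $\rho_\infty(k)\le\rho_h(k)\le\rho_1(k)$ for $h\ge1$.

The *excess* of an item $R_t$ over a plan is
$$e(R_t,P)=\min_j\big[f(R_t\cup P_j)-f(P_j)\big].$$
The excess over several plans is the minimum of the individual excesses. It is at most $f(R_t)$, and cannot increase when templates grow.

**Basic Results.** Our lower bounds use the following observation.

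**Proposition 1.** *Suppose the items are i.i.d., and every set of at most $n/k$ topics contains a random item with probability at most $\delta/k$. Then every streaming algorithm, even one given the distribution, has expected cost at least $(1-\delta)n/k$.*

*Proof.* Let $U$ count the steps at which all loads are at most $n/k$ and some component already holds all topics of the new item. Then $\mathbb EU\le\delta n$. If the final cost is at most $n/k$, each of the other $n-U$ steps raised the total load by at least one. So the final cost is always at least $(n-U)/k$. ∎

A small example already rules out a constant ratio.

**Proposition 2.** *If $b$ is a positive integer with $b^{3b}\le k$, there is an i.i.d. input of $kb^2$ items on which every streaming algorithm has ratio at least $b/8$.*

*Proof.* Take $kb$ topics called *points* and $b^3$ topics called *anchors*. An item consists of a uniform point and an independent uniform anchor. A set of $b^2$ topics contains at most $b^4/4$ of the $kb^4$ possible items. By Proposition 1, the expected streaming cost is at least $3b^2/4$.

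Offline, split the items of each point into chunks of at most $b$ items, using at most $2kb$ chunks in all. Classify the chunks by their anchor sets, which gives at most $b^{3b}\le k$ classes. Split each class into batches of at most $b$ chunks, using at most $3k$ batches in all. A batch has at most $2b$ topics, so $\mathrm{OPT}\le6b$. ∎

## 3 Streaming Algorithm and the Competitive Guarantee

Algorithm 1 matches each item to a template of least excess. One template may attract many items, so its items are divided into *bins*. Each bin reserves space on a component when it is created.

> **Data:** plans $P^1,\dots,P^h$, an integer $g\ge1$, and a stream of items.
> **Result:** an assignment of the items to $k$ components.
>
> For each arriving item $R_t$:
> 1. Choose a template $T$, from any of the plans, minimizing $e=f(R_t\cup T)-f(T)$.
> 2. If $e>g f(T)$, put $R_t$ alone in a new bin with reservation $f(R_t)$.
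> 3. Otherwise put $R_t$ in the open bin of $T$, first creating one with reservation $(g^2+g+1)f(T)$ if there is none. Close this bin if the excesses of its items now total more than $g^2f(T)$.
>
> Every new bin goes to a component with the least total reservation.

**Algorithm 1:** Routing by templates.

The templates are read-only. The remaining state consists of $O(hk)$ counters and component indices.

### 3.1 The Main Theorems

All $o(1)$ terms below refer to $k\to\infty$. In the upper bounds they are uniform in $n$, $M$, $f$ and the distributions.

**Theorem 1 (The Optimal Ratio).** *Uniformly over $h\in\{1,2,\dots,\infty\}$,*
$$\rho_h(k)=(1+o(1))\frac{\ln k}{\ln\ln k}.$$
*The lower bound holds for i.i.d. items with two topics each.*

**Theorem 2 (The Reduction).** *Let $\mathcal A$ be an offline algorithm that returns a covering plan of expected cost at most $\alpha\,\mathrm{OPT}$. Run $\mathcal A$ on each of $h$ sample streams, and pass the resulting plans to Algorithm 1.*

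1. *With $h=g=1$, the ratio is $O(\alpha\log k)$.*
2. *With $g=\lceil\ln\ln k\rceil$ and $h=\lceil(\ln k)/g^4\rceil$, the ratio is at most $(1+o(1))\alpha\ln k/\ln\ln k$.*

**Remarks.** The upper bounds remain valid if an adversary reorders the realized items. The rule that chooses templates in Theorem 1 comes from a minimax argument, and we do not claim that it is efficient. Theorem 2 needs only polynomial time outside the calls to $\mathcal A$. Its proof also applies to inputs with no generative model.

**Corollary 1.** *Take any hypergraph with an even number of items, and reveal a uniformly random half of them in advance. After one call to $\mathcal A$, the items can be assigned online, in any order, at expected cost $O(\alpha\log k)\,\mathrm{OPT}$.*

### 3.2 Proof Overview

Complete proofs are in the Additional Material.

**Step 1: From Excess to Load.** Algorithm 1 spreads the total excess almost evenly over the components.

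**Lemma 1.** *On every stream, Algorithm 1 has cost at most*
$$\frac{1+2/g}{k}\sum_t e\big(R_t,\{P^1,\dots,P^h\}\big)+6g^2\sum_a\operatorname{cost}(P^a)+\max_t f(R_t).$$

**Step 2: Several Samples.** Write the real stream and the samples as the rows of an array. However the rows are partitioned, each row is nearly covered by the templates of the others.

**Lemma 2.** *Suppose each of $n$ columns holds $h+1$ fixed items. Deal the items of each column to rows $0,\dots,h$ by independent uniform bijections, obtaining an array $(R^a_t)$. Let $P^a$ be any plan covering row $a$, possibly depending on the whole array. For every integer $1\le v\le h$,*
$$\mathbb E\sum_{a,t}e\big(R^a_t,\{P^b\}_{b\ne a}\big)\le\frac{h+1}{h+1-v}\left(6+\frac{\ln 4k}{\ln(1+v/2)}\right)k\sum_a\mathbb E\operatorname{cost}(P^a).$$

The proof rebuilds the plans one item at a time, guessing each item's row before exposing it. A wrong guess enlarges a template, and we pay $\ln k$ in a union bound to name that template. A right guess has probability at most $1/(v+1)$. For large $v$, there are thus at most about $\ln k/\ln v$ right guesses per wrong one. Taking the worst-covered item first turns this count into a bound on excess, with no dependence on item sizes.

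**Step 3: One Sample.** By minimax, we may assume a prior on the distributions. We then replace the extra samples by draws from a posterior.

**Lemma 3.** *Let $X$ be a random sequence of $n=g\nu$ items with any known joint law, where $g\ge3$ and $\nu\ge1$ are integers. Let $Y_1,\dots,Y_n$ list the pairs $(t,X_t)$ in an independent uniformly random order. Let $0<\theta\le1/4$ and $\beta=\ln(1/(2\theta))$, and let $r$ be an integer with $\exp(\theta(r-1))\ge2\beta$.*

*There is a randomized rule that reads only $Y_1,\dots,Y_{n-\nu}$ and outputs a list $\mathcal Q$ of $r$ plans, each of expected cost at most $\mathbb E\,\mathrm{OPT}(X)$, such that*
$$\mathbb E\,e(Y_l,\mathcal Q)\le\left(\frac{\ln k}{\beta}+2g\right)\frac{k\,\mathbb E\,\mathrm{OPT}(X)}{n-2\nu}\qquad\text{for every }l>n-\nu.$$

Here the excess of a pair $(t,X_t)$ means the excess of $X_t$.

## 4 The Matching Lower Bound

In the example of Proposition 2, multiplying a component's load by $\rho$ lets it contain $\rho^2$ times as many possible items. For the sharp constant, we need an input on which this gain is only linear.

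**Construction.** Fix $0<\varepsilon<1/10$, let $k$ be large, and set
$$b=\left\lfloor(1-2\varepsilon)\frac{\ln k}{\ln\ln k}\right\rfloor,\qquad g=\lceil\ln\ln k\rceil,\qquad D=gb^2,\qquad q=\lceil k^\varepsilon\rceil.$$
Let $\mathcal W$ be the family of $b$-subsets of $[D]$, and let $\mathcal W_i$ consist of those containing $i$. There are two kinds of topics.

- The *points* are the vectors $x\in[q]^{\mathcal W}$. Let $N$ be their number, and put $B=N/k$.
- The *anchors* are the triples $(i,y,u)$ with $i\in[D]$, $y\in[q]^{\mathcal W_i}$ and $u\in[K]$.

Choose the integer $K$ so that $A:=bKq^{|\mathcal W_1|-1}$ lies in $[\varepsilon B,2\varepsilon B]$. This is possible for large $k$, because $|\mathcal W|-|\mathcal W_1|\to\infty$ and $q\ge k^\varepsilon$.

An item is $\{x,(i,x|_{\mathcal W_i},u)\}$, with $x,i,u$ independent and uniform. The stream has $n=\lfloor(1-\varepsilon)bN\rfloor$ items.

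Any $b$ anchors paired with one point share a coordinate of that point, and the offline algorithm groups items by this coordinate. On the other hand, each coordinate is seen by only $b$ of the $D$ indices. This limits how many possible items a small topic set can contain.

**Lemma 4.** *On this input, $\mathbb E\,\mathrm{OPT}\le(1+2\varepsilon+o(1))B$.*

**Lemma 5.** *Every set of at most $bB$ topics contains a random item with probability at most $4/(\varepsilon gk)+2/k^2$.*

This input is exponentially large in a power of $k$. Proposition 2 gives the same order of growth with $O(k\log^2k)$ items.

## 5 Related Work

The problem and the largest-intersection rule are from [1]. Stanton [20] analyzed a related rule on planted graphs, and Neumann and Miettinen [18] recover planted biclusters from a stream. These guarantees assume clusters. Under its recovery conditions, [1] states a constant-factor bound, and our lower bound shows that no such bound extends to all distributions. Later streaming hypergraph partitioners [5, 22] are assessed mainly by experiment. Packing overlapping sets also arises in virtual machine colocation [19].

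Svitkina and Fleischer [21] introduced submodular load balancing. For identical machines, they showed that the best offline ratio with polynomially many value queries is $\Theta(\sqrt{n/\ln n})$. That barrier is computational, whereas Theorem 1 measures the loss from deciding online. For additive loads on non-identical machines under stochastic arrivals, see Ayvazo and Cohen [3] and the references there.

The closest results in our arrival model concern set cover. Grandoni et al. [12] treat i.i.d. arrivals. Gupta, Kehne and Levin [13] obtain ratio $O(\log(sn))$ for $s$ sets, from one sample of each distribution. Regarding each topic set of size $\mathrm{OPT}$ as an available set makes $\log s$ as large as $\mathrm{OPT}\log m$, so this does not give a bound in terms of $k$. Argue et al. [2] study other problems in the sample model of Corollary 1.

We use several established ideas:

- Solving sampled instances and then augmenting the solution underlies boosted sampling [14]. Bins are placed by Graham's list scheduling [11].
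- Lemmas 2 and 3 combine farthest-first traversal [10] with sample compression [7].
- Lemma 3 also uses a leave-one-out argument [8], the information bound for posterior sampling [15], and the minimax passage from priors to worst-case inputs, as in [4].
- Grouping by neighborhood pattern, as in Proposition 2, goes back to Lupanov [17]. The tail estimate in Lemma 5 is of the read-$k$ type studied in [9], and we derive it from Finner's inequality [6].

## 6 Conclusion

For independent items, the worst-case price of streaming is $(1+o(1))\ln k/\ln\ln k$. To leading order, one sample stream is worth as much as the distribution itself. Two questions remain. With one sample, can an efficient reduction improve on $O(\alpha\log k)$? And what is the leading constant when the stream has only polynomially many items in $k$?

---

# Additional Material

## A Complete Proofs of the Upper Bounds

### A.1 Step 1: From Excess to Load

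*Proof of Lemma 1.* The excesses in a bin created in line 3 total at most $(g^2+g)f(T)$. By monotonicity and submodularity, the load of the bin is at most $f(T)$ plus this total. Thus every bin fits its reservation, and the load of a component is at most its total reservation.

A bin closed in line 3 reserves at most $1+1/g+1/g^2\le1+2/g$ times the total excess of its items. A bin created in line 2 reserves $f(R_t)\le f(T)+e\le(1+1/g)e$. At most one bin per template remains open, and the open bins reserve at most $3g^2k\sum_a\operatorname{cost}(P^a)$ in total.

Each new bin goes to a least-reserved component. Hence the total reservation of any component is at most the average plus the largest single reservation. The latter is at most $\max_tf(R_t)+3g^2\sum_a\operatorname{cost}(P^a)$. Adding the bounds proves the lemma. ∎

### A.2 Step 2: Several Samples

*Proof of Lemma 2.* Treat all $n(h+1)$ items as distinct objects, and break ties in an order fixed before they are dealt. Put
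$$u=h+1-v,\qquad\gamma=1+v/2,\qquad\lambda=\frac{\ln4k}{\ln\gamma},\qquad W=k\sum_a\operatorname{cost}(P^a).$$
Let $d$ be the largest value of $f$ on an item. It is deterministic, and $d\le W$.

**The Exposure Process.** Fix a word $\sigma\in[k]^{nu}$. The process keeps plans $T^0,\dots,T^h$, all initially empty. For an item $S$, its *guess* is a row $a$ minimizing $e(S,T^a)$. Its *score* is the second smallest of the numbers $e(S,T^0),\dots,e(S,T^h)$, counted with multiplicity.

An item is a *candidate* if its row is unexposed and fewer than $u$ items of its column have been exposed. At each step, take a candidate $S$ of maximum score and expose its row $a$.

- If $a$ equals the guess, the step is a *hit*, and the plans do not change.
- Otherwise it is a *miss*. On the $l$-th miss, add the topics of $S$ to $T^a_{\sigma_l}$.

There are $nu$ steps. Scores cannot increase and the candidate set shrinks, so the selected scores satisfy $d\ge w_1\ge\dots\ge w_{nu}$. Set $w_{nu+1}=0$.

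**Hits Are Rare for All Words.** Given the past, the exposed row is uniform among at least $v+1$ rows. So a step is a hit with conditional probability at most $1/(v+1)$. Since
$$\frac{\gamma}{v+1}+\frac{v}{v+1}\cdot\frac12=1,$$
the process $\gamma^{\#\text{hits}}\,2^{-\#\text{misses}}$ is a nonnegative supermartingale.

Let $J(\sigma,l)$ be the number of hits before miss $l+1$, or the total number of hits if that miss never occurs. The maximal inequality gives
$$\Pr[J(\sigma,l)>y]\le2^l\gamma^{-y}.$$
Moreover, $J(\sigma,l)$ depends on $\sigma$ only through its first $l$ letters. Define $Z=\max_{\sigma,\,l\ge0}(J(\sigma,l)-\lambda l)$, which is nonnegative. A union bound gives
$$\Pr[Z>z]\le\sum_{l\ge0}k^l\,2^l\,(4k)^{-l}\gamma^{-z}=2\gamma^{-z}.$$
Therefore $\mathbb EZ\le2/\ln(3/2)<5$.

Let $m_i$ count the misses in the first $i$ steps. For every word and every $i$, we have $i\le(1+\lambda)m_i+Z$. Multiplying by $w_i-w_{i+1}\ge0$ and summing over $i$ gives
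$$\sum_iw_i\le(1+\lambda)\sum_{i\text{ a miss}}w_i+Zd.\tag{1}$$

**Choosing the Word.** Since (1) holds for all words at once, we may choose $\sigma$ after seeing the array and the plans $P^a$. We do so letter by letter. When an item $S$ of row $a$ causes a miss, let the next letter be an index $j$ with $S\subseteq P^a_j$. Then $T^a_j\subseteq P^a_j$ throughout.

At a miss, $e(S,T^a)$ is at least the score of $S$. So the miss raises $\sum_{a,j}f(T^a_j)$ by at least that score, and
$$\sum_{i\text{ a miss}}w_i\le W.\tag{2}$$

For any item $S$ of row $a$, at any time,
$$e\big(S,\{P^b\}_{b\ne a}\big)\le\min_{b\ne a}e(S,T^b)\le\operatorname{score}(S).$$
For an exposed item, apply this when it is selected. An item that is never exposed was still a candidate at the last selection from its column. Its excess is therefore at most each of the $u$ selected scores of that column. It follows that
$$\sum_{a,t}e\big(R^a_t,\{P^b\}_{b\ne a}\big)\le\frac{h+1}{u}\sum_iw_i.$$
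By (1) and (2), $\mathbb E\sum_iw_i\le(6+\lambda)\,\mathbb EW$, which proves the lemma. ∎

*Proof of Theorem 2.* Let row $0$ be the real stream and rows $1,\dots,h$ the samples. Let $P^a$ be the output of an independent run of $\mathcal A$ on row $a$. The plan $P^0$ is used only in the analysis.

The array can be generated by drawing $h+1$ items from each $\mu_t$ and then dealing them uniformly, so Lemma 2 applies conditionally on the draws. By symmetry, all rows contribute equally to its left side. Also $\max_tf(R_t)\le\mathrm{OPT}$. Lemma 1 therefore bounds the ratio by
$$\alpha\left[\Big(1+\frac2g\Big)\frac{h+1}{h+1-v}\left(6+\frac{\ln4k}{\ln(1+v/2)}\right)+6g^2h\right]+1.$$
For part 1, take $v=1$. For part 2, take $v=\lceil h/g\rceil$. Then $v/h\to0$, $\ln(1+v/2)=(1-o(1))\ln\ln k$, and $g^2h=o(\ln k/\ln\ln k)$. ∎

*Proof of Corollary 1.* Pair the items at random and deal each pair to two rows. Row $1$ is then a uniformly random half. Let $P^1$ be the output of $\mathcal A$ on this row, and let $P^0$ be an optimal plan for the whole input.

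Row $1$ has zero excess over $P^1$. By Lemma 2 with $h=v=1$, row $0$ has expected total excess $O(\alpha k\log k)\,\mathrm{OPT}$ over $P^1$. Now apply Lemma 1 with the single plan $P^1$ and $g=1$. ∎

### A.3 Step 3: One Sample

*Proof of Lemma 3.* Write $V=k\,\mathbb E\,\mathrm{OPT}(X)$. Entropies use natural logarithms.

**A Short Description of a Plan.** For each value of $X$, fix an optimal assignment $j_X:[n]\to[k]$. The *traversal* of a set $J\subseteq[n]$ starts with an empty plan $T$. It repeatedly selects the unused $t\in J$ that maximizes $e(X_t,T)$, taking the least $t$ in a tie. It records this excess as a score, and adds $X_t$ to $T_{j_X(t)}$.

The scores are nonincreasing. The final plan has cost at most $\mathrm{OPT}(X)$, and each step raises $\sum_jf(T_j)$ by at least its score. So the scores total at most $k\,\mathrm{OPT}(X)$.

Traverse the indices of $Y_1,\dots,Y_\nu$, and let $\sigma\in[k]^\nu$ list the components used. For $s>0$, let $N_s$ be the number of scores above $s$. Let $\sigma^s$ consist of the first $N_s$ letters of $\sigma$, and let $T^s$ be the plan after $N_s$ steps.

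Given $Y_{\le\nu}$, a prefix of $\sigma$ determines the traversal up to that point, and hence whether another score above $s$ follows. So $\sigma^s$ determines $T^s$, and the possible values of $\sigma^s$ form a prefix-free set of words over $[k]$. The entropy bound for prefix codes gives $H(\sigma^s\mid Y_{\le\nu})\le\mathbb EN_s\cdot\ln k$. Since $\int_0^\infty N_s\,ds$ is the sum of the scores,
$$\int_0^\infty H(\sigma^s\mid Y_{\le\nu})\,ds\le V\ln k.\tag{3}$$

**The Description Fits Later Items.** Let $\varepsilon_s=\Pr[e(Y_l,T^s)>s]$. By exchangeability, this is the same for all $l>\nu$.

Condition on $X$ and on the set $J$ of indices of $Y_1,\dots,Y_{\nu+1}$. Let $N'_s$ count the scores above $s$ in the traversal of $J$. Suppose that $Y_{\nu+1}$ is not among the first $N'_s$ items selected. Deleting it leaves those steps unchanged, and after them every unused item has excess at most $s$. The plan reached is therefore $T^s$, and $e(Y_{\nu+1},T^s)\le s$.

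The index of $Y_{\nu+1}$ is uniform in $J$, so $\varepsilon_s\le\mathbb EN'_s/(\nu+1)$. Hence
$$\int_0^\infty\varepsilon_s\,ds\le V/\nu.\tag{4}$$

**Sampling from the Posterior.** For $\nu\le i\le n-\nu$, *rule $i$* draws $r$ independent words from the conditional law of $\sigma$ given $Y_{\le i}$. It outputs the list $\mathcal Q_i$ of their final plans. Each of these plans has the same law as the true final plan, so its expected cost is at most $\mathbb E\,\mathrm{OPT}(X)$. By exchangeability, $L_i=\mathbb E\,e(Y_l,\mathcal Q_i)$ is the same for all $l>i$.

Fix $s$ and $i$, and condition on $Y_{\le i+1}$. Say that a value of $\sigma^s$ *fits* if $Y_{i+1}$ has excess at most $s$ over the plan it determines. Let $p$ be the mass of the fitting values under the law of $\sigma^s$ given $Y_{\le i+1}$. Let $p'$ be their mass under its law given $Y_{\le i}$. Templates only grow during a traversal, so
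$$\Pr[e(Y_{i+1},\mathcal Q_i)>s]\le\mathbb E(1-p')^r,\qquad\mathbb E(1-p)=\varepsilon_s.$$

The mutual information $I_{s,i}=I(\sigma^s;Y_{i+1}\mid Y_{\le i})$ is the expected relative entropy between these two laws. Recall the variational inequality $\mathrm{KL}(\pi\|\pi')\ge\mathbb E_\pi\psi-\ln\mathbb E_{\pi'}\exp\psi$. Taking $\psi=0$ on fitting values and $\psi=\ln\theta$ elsewhere gives
$$I_{s,i}\ge-\varepsilon_s\ln(1/\theta)+\mathbb E\big[-\ln\big(p'+(1-p')\theta\big)\big].$$

The quantity in square brackets is at least $\beta(1-p')^r$. Indeed, if $p'\le\theta$, it is at least $\ln(1/(2\theta))=\beta$. If $p'>\theta$, it is at least
$$(1-p')(1-\theta)\ \ge\ \frac{1-p'}2\ \ge\ \beta(1-p')\exp(-\theta(r-1))\ \ge\ \beta(1-p')^r.$$
Since $\ln(1/\theta)\le2\beta$, we obtain
$$\Pr[e(Y_{i+1},\mathcal Q_i)>s]\le I_{s,i}/\beta+2\varepsilon_s.$$

By the chain rule, $\sum_iI_{s,i}\le H(\sigma^s\mid Y_{\le\nu})$. Sum over $i$, integrate over $s$, and use (3) and (4):
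$$\sum_{i=\nu}^{n-\nu}L_i\le\left(\frac{\ln k}\beta+2g\right)V.$$
The rule with the smallest $L_i$ satisfies the lemma. ∎

### A.4 Final Step: Removing the Prior

*Proof of the upper bound in Theorem 1.* Set
$$g=\lceil\ln\ln k\rceil,\qquad r=1+\lceil(\ln k)/g^5\rceil,\qquad\theta=g/(r-1).$$
For large $k$ the conditions of Lemma 3 hold, and $\beta=(1-o(1))\ln\ln k$. Pad the streams with empty items so that $n=g\nu$. Define
$$\rho=\Big(1+\frac2g\Big)\frac g{g-2}\left(\frac{\ln k}\beta+2g\right)+6g^3r+1=(1+o(1))\frac{\ln k}{\ln\ln k}.$$

First suppose that $\mu=(\mu_1,\dots,\mu_n)$ is drawn from a known, finitely supported prior. Let $X$ be the sample stream. Choose a uniformly random order of $[n]$, and apply Lemma 3 to each of its $g$ cyclic shifts by a multiple of $\nu$. Let $\mathcal Q$ collect the resulting $gr$ plans.

Each index $t$ is among the last $\nu$ positions in exactly one shift, and the plans of that shift are computed without reading $X_t$. Given $\mu$ and the order, $X_t$ and $R_t$ have the same law, and both are independent of those plans. We may thus replace $X_t$ by $R_t$ in Lemma 3. Summing over the shifts and their last $\nu$ positions gives
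$$\mathbb E\sum_te(R_t,\mathcal Q)\le\frac g{g-2}\left(\frac{\ln k}\beta+2g\right)k\,\mathbb E\,\mathrm{OPT}.$$
So the bound of Lemma 1 has expectation at most $\rho\,\mathbb E\,\mathrm{OPT}$, where both expectations include the prior.

Now consider the deterministic maps $\Phi$ from sample streams to lists of $gr$ plans. There are finitely many. Let $G(\Phi,\mu)$ be the expectation under $\mu$ of the bound in Lemma 1 with plans $\Phi(X)$, minus $\rho\,\mathbb E_\mu\mathrm{OPT}$. We have shown that, for each finitely supported prior, some mixture of maps has average payoff at most zero.

By von Neumann's minimax theorem, for each finite set of $\mu$'s there is one mixture with payoff at most zero on all of them. The mixtures form a compact simplex, and each $\mu$ imposes a closed constraint. Hence one mixture works for every $\mu$. Followed by Algorithm 1, it has ratio at most $\rho$. ∎

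## B Complete Proof of the Lower Bound

We use the construction of Section 4, with $\varepsilon$ fixed and $k\to\infty$.

### B.1 Step 1: The Offline Cost

*Proof of Lemma 4.* Let $d_x$ be the number of items containing the point $x$. It is binomial, with mean at most $(1-\varepsilon)b$ and variance at most $b$. Split these items into $\lceil d_x/b\rceil$ chunks of at most $b$ items. By the Cauchy–Schwarz and Chebyshev inequalities,
$$\mathbb E\lceil d_x/b\rceil\le1+\mathbb E\big[(d_x/b)\mathbf 1\{d_x>b\}\big]\le1+\sqrt{2/(\varepsilon^2b)}.$$
So the total number $C$ of chunks satisfies $\mathbb EC\le(1+o(1))N$.

For a chunk at $x$, choose $I\in\mathcal W$ containing the index $i$ of each of its anchors, and give the chunk the class $(I,x_I)$. All anchors of chunks in class $(I,z)$ lie in the set
$$\{(i,y,u):i\in I,\ y_I=z\},$$
which has exactly $A$ elements. The number of classes is at most
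$$k_0=q\binom Db\le q\,(3gb)^b=k^{1-\varepsilon+o(1)}=o(k).$$

Split each class into as few batches as possible, with at most $\lceil C/(k-k_0)\rceil$ chunks per batch. This gives at most $k_0+(k-k_0)=k$ batches, so each batch can have its own component. Therefore
$$\mathbb E\,\mathrm{OPT}\le A+1+\frac{\mathbb EC}{k-k_0}\le(1+2\varepsilon+o(1))B.\qquad∎$$

### B.2 Step 2: What One Component Can Contain

We use Finner's inequality [6] in the following form. Let $\psi_1,\dots,\psi_D$ be nonnegative functions of a collection of independent random variables, with each variable read by at most $b$ of the functions. Then
$$\mathbb E\prod_i\psi_i\le\prod_i(\mathbb E\psi_i^b)^{1/b}.$$

*Proof of Lemma 5.* Fix a set $S$ of at most $bB$ topics. Let $\varphi_i(x)\in[0,1]$ be the fraction of $u\in[K]$ for which $(i,x|_{\mathcal W_i},u)\in S$, and put $F=\sum_i\varphi_i$. There are $qA/b$ anchors with each index $i$. So, for a uniform point $x$,
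$$\mathbb EF\le\frac{bB}{qA/b}\le\frac{b^2}{\varepsilon q}.$$

The coordinate $x_I$ is read only by the $b$ functions $\varphi_i$ with $i\in I$. Apply Finner's inequality to $\psi_i=q^{\varphi_i/(2b)}$. Convexity gives $q^{\varphi/2}\le1+\sqrt q\,\varphi$ for $\varphi\in[0,1]$, so for large $k$,
$$\mathbb E\,q^{F/(2b)}\le\prod_i\big(1+\sqrt q\,\mathbb E\varphi_i\big)^{1/b}\le\exp\!\Big(\frac b{\varepsilon\sqrt q}\Big)\le2.$$
By Markov's inequality, $\Pr[F>4b/\varepsilon]\le2q^{-2/\varepsilon}\le2/k^2$.

A random item lies inside $S$ with probability $(ND)^{-1}\sum_{x\in S}F(x)$, where the sum is over the points of $S$. Separate the points according to whether $F(x)\le4b/\varepsilon$, and use $F\le D$ for the rest. The probability is then at most
$$\frac{bB\cdot4b/\varepsilon}{ND}+\frac2{k^2}=\frac4{\varepsilon gk}+\frac2{k^2}.\qquad∎$$

### B.3 Final Argument

Since $n/k\le bB$, Lemma 5 lets us apply Proposition 1 with $\delta=4/(\varepsilon g)+2/k=o(1)$. Every streaming algorithm thus has expected cost at least $(1-\varepsilon-o(1))bB$. By Lemma 4,
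$$\liminf_{k\to\infty}\ \rho_\infty(k)\,\frac{\ln\ln k}{\ln k}\ \ge\ \frac{(1-\varepsilon)(1-2\varepsilon)}{1+2\varepsilon}.$$
Letting $\varepsilon\to0$ gives the lower bound. Together with Section A.4 and $\rho_\infty\le\rho_h\le\rho_1$, this proves Theorem 1. ∎
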